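# Two-Lock Acquisition Games: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents pay linear costs to run Poisson searches of bounded rate for two locks before a deadline, and neither observes the other's search. Kavitha, Maheshwari and Altman described time-threshold Nash equilibria of this game by solving Hamilton–Jacobi–Bellman (HJB) equations. We obtain the equilibrium from a single pathwise comparison with the full-rate search. The argument covers all pairs of maximal rates, needs no side conditions, and gives uniqueness among all strategies, up to null sets. One clause of the original theorem, concerning two active agents with unequal maximal rates, is false as printed. We give a counterexample, prove the clause with the correct threshold, and recover the theorem's other equilibria unchanged.

## I. Introduction

We study the two-agent acquisition game of Kavitha, Maheshwari and Altman [1], in which an agent learns whether it is ahead only when it reaches the first lock. Their main result, [1, Theorem 4], describes an equilibrium of the two lock problem. Each agent searches at full rate until a threshold time, and pursues the second lock only if it won the first. The proof constructs and verifies piecewise solutions of several HJB equations.

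The closest later work is that of Singh and Kavitha [2], who treat any number of agents and locks. They set up dynamic programming equations and use control theory to show that optimal controls exist. They then replace a control by a threshold control with the same cost and a stochastically earlier contact time [2, Lemma 1]. Finally they differentiate with respect to the threshold and apply Rosen's theorem on concave games to the reduced game of threshold strategies. The idea of exploiting earlier contact times in this game is theirs.

Our approach is to charge the search cost at the moment of contact. The expected effort of a search equals its probability of contact, so a contact at time $t$ has a net value that decreases with $t$. On every sample path, the right threshold policy makes the contact as early as possible if it can be profitable, and makes none otherwise. This one comparison shows that a best response exists, identifies it, and proves it unique. The equilibrium then follows by computing the slower agent's threshold first. We need no HJB equation, existence theorem, rearrangement of controls, optimization over thresholds or fixed point theorem.

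The exponential clock representation and the effort identity are standard. The link between expected effort and expected successes also appears in contest theory [3], as do stopping strategies under hidden successes [4]. None of these works is needed for the proofs below.

Theorem 4 of [1] cannot be proved exactly as printed: its third case gives the faster agent the wrong threshold when the maximal rates differ. Theorem 3 below contains its first two cases and its symmetric case, and corrects the remaining one. Appendix A gives the comparison and a counterexample. The corrected thresholds solve the fixed point equations of [2, Theorem 7], so we claim no priority for them. That paper reports agreement with [1], however, and we have not seen the discrepancy noted.

## II. Problem Description

The model is that of [1]. There is a deadline $T>0$ and a cost factor $0<\nu<1$. Agents $i$ and $j$ have maximal rates $0<\beta^i\le\beta^j$. We write $k$ for either agent, $l$ for its opponent, and $\wedge$ for the minimum.

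**Actions:** A policy of agent $k$ is a measurable rate function $a:[0,T]\to[0,\beta^k]$ that vanishes before the search starts. Put $\bar a(t)=\int_0^t a(s)\,ds$. Each search has its own exponential variable $\xi$ of mean one. These variables are independent and are not revealed in advance. The contact time is
$$
\tau=\inf\{t\le T:\bar a(t)\ge\xi\},\qquad \inf\emptyset=\infty .
$$
Thus $P(\tau>t)=e^{-\bar a(t)}$ for $t\le T$, as for a Poisson clock of rate $a$.

**Strategy:** An agent chooses a policy for the first lock at time $0$. Its contact is *successful* if it precedes the opponent's contact with that lock; ties have probability zero. On contact, the agent learns whether it was successful. It then chooses a policy for the second lock, depending measurably on this flag and on the contact time.

**Rewards/Costs:** An agent receives $1$ if its first contact is successful and it contacts the second lock by time $T$. For each search it pays $\nu$ times the effort $\bar a(\tau\wedge T)=\xi\wedge\bar a(T)$. For every policy,
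$$
E[\text{effort}]=\int_0^{\bar a(T)}e^{-x}\,dx=1-e^{-\bar a(T)}=P(\tau\le T). \tag{1}
$$

**Game Formulation:** Each agent maximizes expected reward minus expected cost. Uniqueness is always understood up to null sets of times and states reached with probability zero.

**Thresholds:** The policy $\Gamma(\psi)$ uses the maximal rate on $[0,\psi]$ and rate zero afterwards. For a continuous function $h$ on $[0,T]$, define its *cutoff*
$$
\theta[h]=\min\big(\{t:h(t)\le\nu\}\cup\{T\}\big).
$$
Two functions that agree up to the cutoff of one of them have the same cutoff.

## III. One Lock Problem

We first solve a single search whose reward depends on the contact time.

**Theorem 1 [Optimal search].** *Suppose that the maximal rate is $\beta>0$ and that a contact at time $t\le T$ pays $h(t)$, where $h$ is continuous and nonincreasing. Then $\Gamma(\theta[h])$ is optimal. If $h$ is strictly decreasing, it is the only optimal policy.*

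**Proof:** By (1), the utility of any policy is $E[(h(\tau)-\nu)1_{\tau\le T}]$, where the integrand is zero if $\tau=\infty$. Put $\psi=\theta[h]$ and $\sigma=\xi/\beta$. Since $\bar a(t)\le\beta t$, we have $\tau\ge\sigma$. Hence, almost surely,
$$
(h(\tau)-\nu)\,1_{\tau\le T}\ \le\ (h(\sigma)-\nu)\,1_{\sigma\le\psi}. \tag{2}
$$
Indeed, if $\sigma<\psi$, the right side is positive and a later contact pays no more. If $\sigma>\psi$, the right side is zero and any contact falls in $(\psi,T]$, where $h\le\nu$.

The right side of (2) does not depend on the policy. Under $\Gamma(\psi)$ we have $\tau=\sigma$ when $\sigma\le\psi$ and $\tau=\infty$ otherwise, so (2) is an equality. Thus $\Gamma(\psi)$ is optimal.

Any optimal policy must also give equality in (2) almost surely. For strictly decreasing $h$, this forces $\tau=\sigma$ on $\{\sigma<\psi\}$ and $\tau=\infty$ on $\{\sigma>\psi\}$. That determines the law of $\tau$, hence $\bar a$, hence $a$ almost everywhere. ∎

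## IV. Two Lock Problem

As in [1], the strategy $\Gamma_2(\psi)$ uses $\Gamma(\psi)$ for the first lock. It searches for the second lock at full rate until $T$ after a successful contact, and stops after an unsuccessful one. Put
$$
w^k(t)=(1-\nu)\big(1-e^{-\beta^k(T-t)}\big).
$$

### A. Best response against any strategy

**Theorem 2 [Best response].** *Let agent $l$ use any strategy, and let $b$ be its policy for the first lock. The unique best response of agent $k$ is $\Gamma_2(\theta[h])$, where $h(t)=w^k(t)e^{-\bar b(t)}$.*

**Proof:** After an unsuccessful contact no reward is available. The best continuation is worth zero, and only stopping attains it.

After a successful contact at time $t$, identity (1) shows that a second policy $a$ is worth $(1-\nu)(1-e^{-\bar a(T)})$. This is at most $w^k(t)$, with equality only for the full rate on $[t,T]$.

By independence, a first contact at time $t$ is successful with probability $e^{-\bar b(t)}$. With the optimal continuations, it is therefore worth $h(t)$. This function is continuous and strictly decreasing, so Theorem 1 applies. ∎

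### B. Nash Equilibrium

Write
$$
\rho=\frac{\nu}{1-\nu},\qquad r=1-\rho=\frac{1-2\nu}{1-\nu}.
$$

**Theorem 3 [Nash Equilibrium].** *Let $0<\nu<1$ and $0<\beta^i\le\beta^j$, and define*
$$
\psi^i=\theta\big[w^i(t)e^{-\beta^jt}\big],\qquad
\psi^j=\theta\big[w^j(t)e^{-\beta^i(t\wedge\psi^i)}\big]. \tag{3}
$$
*Then $\psi^i\le\psi^j<T$, and $(\Gamma_2(\psi^i),\Gamma_2(\psi^j))$ is the unique Nash equilibrium. If $\nu\ge1/2$, both thresholds are zero. If $\nu<1/2$, they are as follows.*

*(a) If $e^{-\beta^jT}\ge r$, then $\psi^i=\psi^j=0$.*

*(b) If $e^{-\beta^iT}\ge r>e^{-\beta^jT}$, then $\psi^i=0$ and $\psi^j=T+\frac1{\beta^j}\ln r>0$.*

*(c) If $e^{-\beta^iT}\le r$, then $\psi^i$ is the unique solution in $[0,T]$ of*
$$
e^{-\beta^j\psi^i}=e^{-\beta^i(T-\psi^i)-\beta^j\psi^i}+\rho,
$$
*and*
$$
\psi^j=T+\frac1{\beta^j}\ln\big(1-\rho\,e^{\beta^i\psi^i}\big).
$$

*(d) If $\beta^i=\beta^j=\beta$, then $\psi^i=\psi^j=\psi^*$, where $e^{-\beta\psi^*}=\min\{1,\,e^{-\beta T}+\rho\}$.*

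**Proof:** By Theorem 2, the equilibria are exactly the pairs $(\Gamma_2(u),\Gamma_2(v))$ with $u=\theta[h^i]$ and $v=\theta[h^j]$, where
$$
h^i(t)=w^i(t)e^{-\beta^j(t\wedge v)},\qquad h^j(t)=w^j(t)e^{-\beta^i(t\wedge u)}.
$$
Put $f^k(t)=w^k(t)e^{-\beta^lt}$. Then $h^i=f^i$ on $[0,v]$ and $h^j=f^j$ on $[0,u]$. Also $f^i\le f^j$, because $\beta^i\le\beta^j$.

*Existence.* Take $(u,v)=(\psi^i,\psi^j)$, so that $v=\theta[h^j]$ by definition. For $t<u$ we have $h^j(t)=f^j(t)\ge f^i(t)>\nu$, and so $v\ge u$. Hence $h^i=f^i$ on $[0,u]$, which gives $\theta[h^i]=\theta[f^i]=u$.

*Uniqueness.* Let $(u,v)$ be the thresholds of any equilibrium. If $v<u$, then
$$
\nu<h^i(v)=f^i(v)\le f^j(v)=h^j(v)\le\nu,
$$
a contradiction. So $u\le v$, and $h^i=f^i$ on $[0,u]$. Thus $u=\theta[f^i]=\psi^i$, and then $v=\psi^j$.

*Formulas.* The function defining $\psi^k$ in (3) decreases strictly and continuously from $w^k(0)$ to $0$. If $e^{-\beta^kT}\ge r$, which always holds when $\nu\ge1/2$, then $w^k(0)\le\nu$ and $\psi^k=0$. If $e^{-\beta^kT}\le r$, then $\psi^k$ is the unique point at which the function equals $\nu$. In both cases $\psi^k<T$. Writing out these equations gives (a)–(c). With equal rates, the two functions in (3) agree on $[0,\psi^i]$, so $\psi^j=\psi^i$, and (d) follows from (a) and (c). ∎

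## V. Extensions

Suppose that there are $N$ agents with a common maximal rate $\beta$, and write $w$ for the common function $w^k$. The proof of Theorem 2 is unchanged if $b$ is the sum of the opponents' first policies. Put
$$
\psi=\theta\big[w(t)e^{-(N-1)\beta t}\big].
$$
Against opponents who all use $\Gamma_2(\psi)$, a first contact is worth $w(t)e^{-(N-1)\beta(t\wedge\psi)}$, whose cutoff is again $\psi$. So it is an equilibrium for all agents to use $\Gamma_2(\psi)$.

For one lock, take $w\equiv1$ and apply Theorem 1. This gives a symmetric equilibrium with threshold $\min\{T,-\ln\nu/((N-1)\beta)\}$. These are the two $N$-agent equilibria conjectured in [1, Section V]. They also follow from [2, Theorem 7].

## Conclusions

With linear costs, paying for effort is equivalent in expectation to paying $\nu$ per contact. Because the value of a contact decreases with time, the comparison (2) then determines the best response to every strategy. In the two-agent, two lock game, the slower agent stops no later than the faster one, and this determines the equilibrium.

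## Appendix A: Comparison with the Printed Theorem

This appendix is not used in the proof of Theorem 3.

Theorem 4 of [1] assumes $\nu<1/2$. Its first two cases are contained in (a) and (b). Its third case assumes $e^{-\beta^iT}\le r$ and defines $\psi^{i*},\psi^{j*}$ by
$$
e^{-\beta^l\psi^{k*}}=\min\big\{1,\ e^{-\beta^k(T-\psi^{k*})-\beta^l\psi^{k*}}+\rho\big\}. \tag{4}
$$
It asserts that $(\Gamma_2(\psi^{i*}),\Gamma_2(\psi^{j*}))$ is an equilibrium provided that, for both choices of $(k,l)$,
$$
e^{-\beta^k(T-\psi^{l*})}>\frac{c_l-2\nu}{c_l-\nu},\qquad c_l=e^{-\beta^l\psi^{l*}}. \tag{5}
$$

Recall that $f^k(t)=w^k(t)e^{-\beta^lt}$. A positive $t$ solves (4) exactly when $f^k(t)=\nu$, and $0$ solves it exactly when $f^k(0)\le\nu$. Hence $\psi^{k*}=\theta[f^k]<T$. In particular, $\psi^{i*}=\psi^i$.

**Case 1: Equal rates.** The printed pair is the equilibrium in (d). The side conditions are not needed, but we check the claim in [1] that they hold. Put $c=e^{-\beta\psi^*}=e^{-\beta T}+\rho>\nu$. Since $c\,w^k(\psi^*)=\nu$, condition (5) reads
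$$
1-\frac{\nu}{c-c\nu}>1-\frac{\nu}{c-\nu}.
$$
This holds when $\psi^*>0$. At the boundary $\psi^*=0$ the two sides are equal, and the pair is still an equilibrium.

**Case 2: Unequal rates.** Here the printed pair is never an equilibrium. We have $f^j(\psi^i)>f^i(\psi^i)=\nu$, so $\psi^{j*}>\psi^i$. Therefore
$$
w^j(\psi^{j*})e^{-\beta^i\psi^i}>f^j(\psi^{j*})=\nu,
$$
which gives $\psi^j>\psi^{j*}$. By Theorem 2, agent $j$ gains strictly by switching to $\Gamma_2(\psi^j)$.

The printed hypotheses can all hold in this case. Take
$$
\nu=2/5,\qquad \beta^i=2,\qquad \beta^j=3,\qquad T=3,
$$
so that $e^{-\beta^iT}=e^{-6}<1/3=r$. Then
$$
f^i(1/8)=\tfrac35\big(1-e^{-23/4}\big)e^{-3/8}>0.41,\qquad
f^j(1/4)<\tfrac35e^{-1/2}<0.37 .
$$
Thus $1/8<\psi^{i*}<\psi^{j*}<1/4$, and both $c_i$ and $c_j$ lie in $(e^{-3/4},e^{-1/4})\subset(\nu,2\nu)$. The right sides of (5) are negative, so both conditions hold. Numerically, the printed threshold is $\psi^{j*}\approx0.20$, whereas the equilibrium threshold is $\psi^j\approx2.32$.

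The error enters in [1, Appendix B], on the interval after the opponent has stopped. Let $c$ be the probability that the opponent missed the first lock. The proof there values a first contact at $(c-\nu)(1-e^{-\beta^k(T-t)})$. The correct value is $c(1-\nu)(1-e^{-\beta^k(T-t)})$, because the second search is paid for only after a successful contact.
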